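\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{A critical output rate for complete monotonicity\\ of fluid queue busy periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an on-off fluid queue with exponential silence periods in which every peak rate is at least the output rate $c$. If the Laplace transforms of the activity periods extend meromorphically to the upper half-plane, we prove that all busy periods have completely monotone densities if and only if $c\le c^*$. Here $c^*$ is a mountain-pass value computed from the effective bandwidths of the sources. Complete monotonicity of the activity periods, the sufficient condition of Keilson and Palmowski, is far from necessary: every phase-type density that is positive at zero occurs as an activity density in some stable queue whose busy periods are all completely monotone. We obtain the corresponding criterion for the $M|G|1$ and $GI|M|1$ queues, and a closed form of the threshold for differences of two exponentials.
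\end{abstract}

\section{Introduction}

A fluid queue is a buffer that is filled at a randomly varying rate and emptied at a constant one. In the standard model of a multiplexer the input is a superposition of on-off sources \cite{AMS}. During a busy period the link transmits at full speed, so the law of the busy period describes both the congestion in the buffer and the traffic sent downstream.

We study the following model. There are $N$ independent sources, each alternating between independent silence and activity periods. The silence periods of source $i$ are exponential with parameter $\lambda_i>0$. Its activity periods have a law $A_i$ on $(0,\infty)$ with Laplace transform $\alpha_i$ and mean $m_i$. While active, it sends fluid at rate $r_i$. The buffer is infinite, its content is $Q(t)$, and its output rate $c$ satisfies
\[
0<c\le r_{\min}:=\min_i r_i
\]
throughout the paper. The busy period $P_i$ starts when source $i$ becomes active, the buffer being empty and the other sources silent. It ends when the buffer is empty and all sources are silent. The queue is stable if the means are finite and
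\begin{equation}\label{stab}
\sum_{i=1}^N r_i\,\frac{\lambda_i m_i}{1+\lambda_i m_i}<c .
\end{equation}
We assume \eqref{stab} only where we say so. Without it, $P_i$ may be infinite.

A function $b$ on $(0,\infty)$ is completely monotone if $(-1)^kb^{(k)}\ge0$ for all $k\ge0$. We call a random variable with values in $(0,\infty]$ \emph{completely monotone} (CM) if its law has such a density on $(0,\infty)$. Conditioned to be finite, it is then a mixture of exponentials. In particular it has a decreasing failure rate (DFR) and is infinitely divisible \cite{Steutel}.

Keilson \cite{Keilson} proved that the busy period of the $M|G|1$ queue is CM if the service time is CM. Palmowski \cite{Palmowski} carried this over to the model above: $P_1,\dots,P_N$ are CM if $A_1,\dots,A_N$ are. (His statement mentions only the source that starts the busy period, but the proof uses the assumption for every source.) Our aim is to replace this sufficient condition by a necessary and sufficient one.

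Theorem \ref{main} shows that, for arbitrary activity laws, the busy periods are all CM exactly when the output rate does not exceed a threshold. It identifies the threshold under the following assumption, in which $\HH=\{w:\im w>0\}$.
\begin{itemize}
\item[(M)] Each $\alpha_i$ extends from the first quadrant to a meromorphic function on $\HH$.
\end{itemize}
Phase-type, gamma, Weibull and Pareto laws satisfy (M), as do all CM laws and all laws with bounded support. The threshold is a mountain-pass value of the left side of \eqref{stab}, with the mean $m_i$ replaced by the function
\[
D_i(w)=-\frac{\im\alpha_i(w)}{\im w},\qquad w\in\HH .
\]

We then show that the known sufficient condition is very far from necessary. By Theorem \ref{ph}, a phase-type law occurs as an activity law in some stable queue with CM busy periods if and only if its density is positive at zero. Such laws are weakly dense among all laws on $(0,\infty)$, so the activity periods can be multimodal or nearly constant.

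Finally, Theorem \ref{single} treats identical sources and the classical queues. One number $\kappa^*$, attached to a law satisfying (M), decides complete monotonicity for both $M|G|1$ and $GI|M|1$. For example, the service density
\begin{equation}\label{example}
a(x)=\tfrac59\left(8e^{-4x}-e^{-5x}\right)
\end{equation}
is strictly log-concave, so its failure rate increases. Yet the $M|G|1$ busy period is CM precisely when the load is at least $23/50$.

The proofs in \cite{Keilson,Palmowski} iterate a functional equation within the class of CM laws, which is not possible when the activity laws lie outside that class. We instead continue the solution analytically along planar Brownian paths, in the spirit of \cite{Davis}. A sign condition then forces the continuation to be single-valued and free of singularities. One step uses the principle that two holomorphic functions with positive imaginary parts rarely have large boundary values of opposite signs. A much finer form of this principle is due to Poltoratski \cite{Poltoratski}.

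The functional equations for the busy periods are due to Boxma and Dumas \cite{BD}. Szekli \cite{Szekli} extended Keilson's results on waiting times, and Kwa\'snicki \cite{Kwasnicki} developed the fluctuation theory of L\'evy processes with CM jumps. Both assume that the input is CM. Two ideas from free probability are close to ours. The $M|G|1$ equation has the form of the equation for free convolution with a semicircle law, and for CM laws the level sets of $D_i$ appear in Biane's analysis of that equation \cite{Biane}; see also \cite{Kuznetsov}. The positivity of the threshold in Theorem \ref{ph}(b) is an analogue of the superconvergence found by Bercovici and Voiculescu \cite{BV}.

\section{Main results}

\subsection{Busy period}

Choose $R$ so large that $r_iR>2\lambda_i$ and $\lambda_i|\alpha_i'(r_iR-2\lambda_i)|<1$ for all $i$. By the contraction principle, for $\re z>R$ the equation
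\begin{equation}\label{eb}
y_i=\lambda_i\bigl(1-\alpha_i(\omega_i)\bigr),\qquad \omega_i=r_iz-y_i,
\end{equation}
has a unique solution $y_i=y_i(z)$ with $|y_i|\le2\lambda_i$. It is holomorphic in $z$ and real for real $z$. The ratio $y_i(z)/z$ is the effective bandwidth \cite{Kelly} of source $i$ at the argument $-z$. It depends neither on $c$ nor on the other sources.

A \emph{route} is a continuous path $\gamma:(0,1]\to\HH$ with $\re\gamma(0+)=+\infty$ along which $y_1,\dots,y_N$ can be continued analytically, starting from the values just defined. Along a route we put
\[
\varrho_i=\frac{\im y_i(z)}{\im z},\qquad \varrho=\varrho_1+\dots+\varrho_N .
\]
Cauchy's estimate gives $y_i'(z)\to0$ as $\re z\to\infty$, so $\varrho_i\to0$ at the infinite end of a route. The \emph{height} of a route is the supremum of $\varrho$ along it. A route is \emph{bad} if $\varrho_i\le0$ at $\gamma(1)$ for some $i$. Define
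\[
c^*=\inf\{\text{height of }\gamma:\ \gamma\text{ is a bad route}\}\in[0,\infty],
\]
where $\inf\emptyset=\infty$. Note that $\im\omega_i=(r_i-\varrho_i)\im z$. Under (M), equation \eqref{eb} remains valid along a route for as long as $\omega_i$ stays in $\HH$, and then
\begin{equation}\label{load}
\varrho_i=r_i\,\frac{\lambda_iD_i(\omega_i)}{1+\lambda_iD_i(\omega_i)} .
\end{equation}
Thus $\varrho$ is a complex-plane version of the mean input rate in \eqref{stab}.

\begin{Theorem}\label{main}
Let $I$ be the set of output rates $c\in(0,r_{\min}]$ for which $P_1,\dots,P_N$ are all CM.
\begin{itemize}
\item[(a)] For arbitrary activity laws, either $I$ is empty or $I=(0,\hat c\,]$ for some $\hat c\le c^*$.
\item[(b)] Under {\rm(M)}, a rate $c\in(0,r_{\min}]$ belongs to $I$ if and only if $c\le c^*$.
\end{itemize}
\end{Theorem}

\begin{Corollary}
If {\rm(M)} holds and $c\le\min(c^*,r_{\min})$, then every $P_i$, conditioned to be finite, is DFR and infinitely divisible.
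\end{Corollary}

We use the following facts from \cite[Thm.~6.2 and Ch.~7]{SSV}. A Bernstein function is called \emph{complete} if its L\'evy measure has a completely monotone density. A nonnegative function on $(0,\infty)$ is a complete Bernstein function if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on $\HH$. This class is closed under sums, compositions and finite pointwise limits. A positive function $f$ belongs to it if and only if $\theta/f(\theta)$ does.

Put
\[
\pi_i(\theta)=E\bigl[e^{-\theta P_i};P_i<\infty\bigr],\qquad
f_i=\lambda_i(1-\pi_i),\qquad
\theta_c(z)=cz-\sum_jy_j(z).
\]
The function $f_i$ is a Bernstein function whose L\'evy measure is $\lambda_i$ times the law of $P_i$ on $(0,\infty)$. This measure is nonzero by the next lemma. Hence \emph{$P_i$ is CM if and only if $f_i$ extends to a holomorphic map of $\HH$ into $\HH$.}

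The proof of Theorem \ref{main} rests on two lemmas. The first restates the equations of \cite{BD}. As we need it without \eqref{stab}, we derive it from the usual exponential martingale of an on-off source; compare \cite{PR}.

\begin{Lemma}\label{transform}
If $z>R$ and $\theta_c(z)>0$, then $\pi_i(\theta_c(z))=\alpha_i(\omega_i)$, that is,
\begin{equation}\label{link}
y_i(z)=f_i(\theta_c(z)).
\end{equation}
Consequently \eqref{link} holds for all complex $z$ with sufficiently large real part.
\end{Lemma}

\begin{proof}
Let $V_j(t)$ be the time during which source $j$ is active in $[0,t]$. Let $U_j(t)$ be its residual activity time, equal to $0$ when it is silent. Put
\[
M_j(t)=\exp\{y_jt-zr_jV_j(t)-\omega_jU_j(t)\},
\]
and note that $\omega_j>0$. This process is constant during activity periods. During silence periods it grows at exponential rate $y_j$, and at rate $\lambda_j$ it is multiplied by a factor with mean $\alpha_j(\omega_j)=1-y_j/\lambda_j$. It is bounded on bounded time intervals, so it is a martingale. By independence, so is $M=\prod_jM_j$.

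Start the busy period $P_i$ at time $0$, so that $EM(0)=\alpha_i(\omega_i)$. Since $c\le r_{\min}$, we have $Q(t)=\sum_jr_jV_j(t)-ct$ for $t\le P_i$. For such $t$,
\[
M(t)=\exp\Bigl\{-\theta_c(z)t-zQ(t)-\sum_j\omega_jU_j(t)\Bigr\}\le e^{-\theta_c(z)t},
\]
with equality at $t=P_i$. Optional stopping gives the first assertion, and the identity theorem gives the second.
\end{proof}

Let $\X$ be the connected Riemann surface of all germs of $(f_1,\dots,f_N)$ obtained by analytic continuation from the first quadrant along paths in $\HH$. The base point of a germ defines a locally biholomorphic map $\theta:\X\to\HH$. On $\X$ we set
\begin{equation}\label{coord}
z=\frac1c\Bigl(\theta+\sum_jf_j\Bigr),\qquad
\omega_i=r_iz-f_i=\frac{r_i}c\,\theta+\sum_j\Bigl(\frac{r_i}c-\delta_{ij}\Bigr)f_j .
\end{equation}
The coefficients in the last sum lie in $[0,r_i/c]$. By Lemma \ref{transform} and the identity theorem, the initial germs with large $\re\theta$ satisfy $f_i=y_i(z)$, and hence
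\begin{equation}\label{system}
f_i=\lambda_i\bigl(1-\alpha_i(\omega_i)\bigr),\qquad i=1,\dots,N.
\end{equation}
A priori $\X$ may have many sheets and may miss part of $\HH$. The second lemma shows that a sign condition excludes both possibilities.

\begin{Lemma}\label{key}
Assume {\rm(M)}. If $\im f_i>0$ on $\X$ for all $i$, then every $f_i$ extends to a single-valued holomorphic map of $\HH$ into $\HH$.
\end{Lemma}

\begin{proof}
By \eqref{coord}, $\im\omega_i\ge\im\theta>0$ on $\X$. Therefore \eqref{system} holds on all of $\X$.

\medskip\noindent\emph{Step 1: two properties of the system.}
Regard $z$ and $\omega_i$ as the linear functions \eqref{coord} of $(\theta,f_1,\dots,f_N)\in\mathbb C^{N+1}$.

First, there is $t_0>0$ such that, for each $\theta$ with $\re\theta>t_0$, system \eqref{system} has at most one solution with all $\re\omega_i>0$. Indeed, such a solution lies in the polydisc $|f_i|\le2\lambda_i$. For large $\re\theta$ the right side of \eqref{system} is a contraction of this polydisc.

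Second, let $Y$ be the set of solutions of \eqref{system} in the open set where $\theta,\omega_1,\dots,\omega_N\in\HH$. It is a closed analytic subset of that open set. For fixed $z$, each $\omega_i$ solves
\[
\omega_i+\lambda_i(1-\alpha_i(\omega_i))=r_iz,
\]
and the left side is a nonconstant meromorphic function. So the fibres of $z$ on $Y$ are discrete, and $Y$ has dimension at most one. Call a point of $Y$ \emph{regular} if near it $Y$ is the graph of a holomorphic function of $\theta$. The singular and isolated points of $Y$ form a countable set. On each of the countably many components of the rest of $Y$, the function $\theta$ is constant or has countably many critical points. Hence the values of $\theta$ at non-regular points form a countable set $\mathcal E$.

\medskip\noindent\emph{Step 2: Brownian paths can be lifted.}
Fix $x\in\X$. Let $W$ be a planar Brownian motion started at $\theta(x)$, and let $T$ be the time at which it hits the real axis. Let $\widetilde W$ be the lift of $W$ to $\X$ starting at $x$, defined on its maximal interval $[0,S)$, where $0<S\le T$.

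If $g:\X\to\HH$ is holomorphic, then $g(\widetilde W)$ is a time-changed Brownian motion that stays in $\HH$. Its clock is therefore bounded almost surely, and the finite limit $g^*=\lim_{s\uparrow S}g(\widetilde W_s)$ exists. Since $\im g(\widetilde W)$ is a positive local martingale, Fatou's lemma gives
\begin{equation}\label{fatou}
E\,\im g^*\le\im g(x)<\infty .
\end{equation}

On the event $\{S<T\}$ we have $\im\omega_i^*\ge\im W_S>0$, so the point $(W_S,f_1^*,\dots,f_N^*)$ belongs to $Y$. Almost surely $W$ avoids $\mathcal E$ at positive times, so this point is regular. The germs $\widetilde W_s$ have their graphs in $Y$. For $s$ close to $S$ they are therefore germs of the function whose graph is $Y$ near that point. The lift then extends beyond $S$, contrary to maximality. Hence $S=T$ almost surely.

\medskip\noindent\emph{Step 3: there is only one sheet.}
The variable $W_T$ has a Cauchy law, so $tP(W_T>t)$ tends to a positive limit as $t\to\infty$. With principal square roots, $g_j=\sqrt\theta\sqrt{f_j}$ maps $\X$ into $\HH$. If $W_T>t>0$ and $\re f_j^*<-t/(2N)$, then $|g_j^*|>t/\sqrt{2N}$ and $\arg g_j^*\in[\pi/4,\pi/2]$. By \eqref{fatou},
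\[
P\Bigl(W_T>t,\ \re f_j^*<-\frac t{2N}\Bigr)
\le P\Bigl(\im g_j^*>\frac t{2\sqrt N}\Bigr)=o(1/t).
\]
If instead $W_T>t$ and $\re f_j^*\ge-t/(2N)$ for all $j$, then \eqref{coord} gives $\re\omega_i^*>0$ for all $i$. Thus
\begin{equation}\label{rare}
P\bigl(\re\omega_i^*>0\text{ for all }i\ \big|\ W_T>t\bigr)\longrightarrow1
\qquad(t\to\infty).
\end{equation}

Now let $\theta(x')=\theta(x)$, and lift the same Brownian path from $x$ and from $x'$. Apply \eqref{rare} to both lifts, with a large $t>t_0$. With positive probability there is a time $s<T$ at which $\re W_s>t_0$ and both lifts have all $\re\omega_i>0$. These conditions are open, so by Step 1 the two germs at time $s$ coincide. Continuing backwards along the path gives $x=x'$.

\medskip\noindent\emph{Step 4: there are no singularities.}
By Step 3, $\theta$ identifies $\X$ with a domain $G\subset\HH$. By Step 2, a Brownian motion started in $G$ almost surely stays in $G$ until it leaves $\HH$. Hence $\HH\setminus G$ is a relatively closed polar set. Such a set is removable for bounded holomorphic functions \cite[Sec.~3.6]{Ransford}. After a M\"obius map of $\HH$ onto a disc this applies to $f_i$, and by the maximum principle the extension takes values in $\HH$.
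\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $c\in I$. Along a route of height less than $c$ we have $\im\theta_c=(c-\varrho)\im z>0$. Since $f_i$ maps $\HH$ holomorphically into $\HH$, identity \eqref{link} persists along the route and gives $\im y_i>0$. So the route is not bad, and $c\le c^*$.

Next let $0<c'<c$. Put $k=c/c'$ and $f=\sum_jf_j$, where the $f_j$ correspond to the rate $c$. By \eqref{link}, for large real $z$,
\begin{equation}\label{compare}
\theta_c(z)=k\,\theta_{c'}(z)+(k-1)f(\theta_c(z)).
\end{equation}
Define $h_0(\theta)=k\theta$ and $h_{n+1}(\theta)=k\theta+(k-1)f(h_n(\theta))$. These are complete Bernstein functions. They increase with $n$ and $f$ is bounded, so they converge to a complete Bernstein function $h$. By concavity of $f$, the value $h(\theta)$ is the only positive solution of $h=k\theta+(k-1)f(h)$. So \eqref{compare} says that $\theta_c=h\circ\theta_{c'}$. By \eqref{link} and the identity theorem, the function $\lambda_i(1-\pi_i)$ for the rate $c'$ equals $f_i\circ h$. Hence $c'\in I$.

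Finally let $c_n\in I$ increase to $c$, and indicate the rate by a superscript. For large real $z$ we have $f_i^{c_n}(\theta_{c_n}(z))=f_i^{c}(\theta_c(z))$ and $\theta_{c_n}(z)\to\theta_c(z)$. The functions $f_i^{c_n}$ are uniformly bounded on the right half-plane, so by Montel's theorem they converge there to $f_i^c$. Hence $c\in I$.

\medskip
(b) Let $c\le\min(c^*,r_{\min})$. By part (a) and Lemma \ref{key}, it remains to show that $\im f_i>0$ on $\X$.

Let $\X_0$ be $\X$ without the discrete set of critical points of $z$. Any $x\in\X_0$ can be reached by a path in $\X_0$ that starts, among the initial germs, along a horizontal ray coming from $\re\theta=+\infty$. Far out on this ray the derivatives $f_j'$ are small, so $\im z>0$ there.

As long as $\im z>0$, the image of the path under $z$ is a route, along which $y_i$ is continued by the local functions $f_i\circ z^{-1}$. On it
\[
\varrho=c-\frac{\im\theta}{\im z}<c,
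\]
and $\varrho\to0$ at the infinite end. Every such initial piece therefore has height less than $c\le c^*$, and so is not bad. This gives $\im f_i>0$ along it, and then $c\im z>\im\theta$ by \eqref{coord}. Hence $\im z$ cannot reach zero along the path, and $\im f_i(x)>0$. By continuity and the open mapping theorem, the inequality holds on all of $\X$.
\end{proof}

\subsection{Phase-type activity periods}

A phase-type law is the law of the absorption time of a finite Markov chain started in its transient states. If $A_i$ is of phase type, we write $a_i$ for its density and $q_i$ for the largest rate of leaving a state in the chosen representation.

\begin{Theorem}\label{ph}
Let $A_1,\dots,A_N$ be of phase type.
\begin{itemize}
\item[(a)] If $a_i(0)=0$, then $P_i$ is not CM. This remains true if the other sources have arbitrary activity laws.
\item[(b)] If $a_i(0)>0$ for all $i$, then
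\[
c^*\ge\min_i\ r_i\,\frac{\lambda_id_i}{1+\lambda_id_i}>0,
\qquad\text{where}\quad d_i=\frac{a_i(0)^3}{27q_i^4}.
\]
\item[(c)] Let $a_i(0)>0$ for all $i$, and fix $r_1,\dots,r_N$ and $c\le r_{\min}$. There is an additional source $0$, with $r_0=c$ and a CM activity law of finite mean, that has the following property. For all sufficiently small $\lambda_1,\dots,\lambda_N$, the queue fed by the sources $0,1,\dots,N$ is stable and $P_0,P_1,\dots,P_N$ are all CM.
\end{itemize}
\end{Theorem}

The output rates covered by the bound in (b) overload the buffer. The same estimate will apply to stable $GI|M|1$ queues in Section \ref{sec:single}. In (c), Theorem \ref{main}(a) allows us to decrease $c$ slightly, so that all peak rates exceed it strictly.

Phase-type laws are weakly dense, and mixing in a small exponential component makes the density positive at zero. So (c) has the following consequence.

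\begin{Corollary}
The laws $A_1$ that occur in a stable two-source queue with both busy periods CM are weakly dense among all probability laws on $(0,\infty)$.
\end{Corollary}

To bound $c^*$ from below, we find a barrier that every bad route must cross.

\begin{Lemma}\label{barrier}
Assume {\rm(M)}. Let $K_i\subset\mathbb C$ be compact sets, possibly empty. Suppose that $\alpha_i$ is finite and $D_i>0$ at all points of $\HH$ in the closure of $\HH\setminus K_i$. Then every bad route of height less than $r_{\min}$ contains a point with the following properties: for all $j$, $\omega_j\in\HH$, equation \eqref{eb} holds and $\varrho_j>0$; and for some $i$, $\omega_i\in\partial K_i$.
\end{Lemma}

\begin{proof}
Let $h$ be the height. Near the infinite end of the route, $\omega_j\in\HH\setminus K_j$ for all $j$. Let $t_1$ be the supremum of the $t\le1$ such that this holds on $(0,t]$. Before $t_1$, equation \eqref{eb} holds, and \eqref{load} gives $\varrho_j>0$ for all $j$. Hence $\varrho_j\le h$ and $\im\omega_j\ge(r_j-h)\im z$.

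At $t_1$, each $\omega_j$ therefore still lies in $\HH$, and it lies in the closure of $\HH\setminus K_j$. So \eqref{eb} holds and all $\varrho_j>0$ at $t_1$. Since the route is bad, $t_1<1$. By maximality, some $\omega_i$ lies in $\partial K_i$ at $t_1$.
\end{proof}

If all $A_i$ are CM, we may take all $K_i$ empty. Then $c^*\ge r_{\min}$, and Theorem \ref{main} gives the result of \cite{Palmowski}.

\begin{proof}[Proof of Theorem \ref{ph}]
(a) The busy period is at least as long as its first activity period, so $P(P_i\le t)=o(t)$ as $t\downarrow0$. This is impossible for a nonzero nonincreasing density.

\medskip
(b) We drop the index $i$. By uniformization, $\alpha(w)=\sum_{n\ge1}p_n\bigl(q/(q+w)\bigr)^n$ for $|q+w|>q$, where $(p_n)$ is a probability distribution and $p_1=a(0)/q$. Write $q/(q+w)=xe^{-\mathrm i\varphi}$ with $0<\varphi<\pi$. We have $|\sin n\varphi|\le n\sin\varphi$, and $nx^{n-2}\le2$ for $n\ge2$ and $x\le2/3$. So for $x\le 2/3$,
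\begin{equation}\label{estimate}
D(w)=\frac1q\sum_{n\ge1}p_nx^{n+1}\,\frac{\sin n\varphi}{\sin\varphi}\ \ge\ \frac{x^2(p_1-2x)}q .
\end{equation}
The right side is positive for $0<x\le p_1/3$, and it equals $a(0)^3/(27q^4)$ at $x=p_1/3$.

Thus Lemma \ref{barrier} applies with the discs $K_i=\{|w+q_i|\le3q_i^2/a_i(0)\}$, and $D_i\ge d_i$ on $\partial K_i\cap\HH$. At the point given by the lemma, $\varrho\ge\varrho_i\ge r_i\lambda_id_i/(1+\lambda_id_i)$. The asserted bound is smaller than $r_{\min}$, so it holds for the heights of all bad routes.

\medskip
(c) Dividing all rates by $c$, we may assume that $c=1$. For $i\ge1$ the function $\alpha_i$ is rational with real coefficients. So $D_i$ extends continuously to the real axis away from the poles, and $D_i=-\alpha_i'>0$ on $[0,\infty)$. By \eqref{estimate}, $D_i(w)>0$ for $w\in\HH$ with $|w|$ large. By compactness, there are $L,C<\infty$ and $\delta\in(0,1)$ such that the set
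\[
K=\{w:\ |w|\le L,\ \dist(w,[0,\infty))\ge\delta\}
\]
can serve as $K_i$ in Lemma \ref{barrier} for every $i\ge1$, and $|1-\alpha_i|\le C$ on $\partial K$. Put $\eta=\delta/(6\max_ir_i)$.

We now construct source $0$. Choose $\beta\in(0,1/2]$ with $(L+3)\pi\beta<\eta$, and set
\[
F(w)=\frac{\Lambda}{1+w^{-\beta}},\qquad\Psi(w)=w+F(w).
\]
On $\HH$ we have $|F|\le\Lambda$ and $0<\arg F<\pi\beta$. We claim that, for large $\Lambda$,
\begin{equation}\label{claim}
w\in\HH,\ |\Psi(w)|\le L+2\quad\Longrightarrow\quad\dist(\Psi(w),[0,\infty))<2\eta .
\end{equation}
The premise implies $|w|\le\Lambda+L+2$. Suppose that $|w|\ge\eta$. If $\arg w\le\pi/2$, then $w$ and $F(w)$ both lie in the closed first quadrant, so
\[
|\Psi(w)|\ge|F(w)|\ge\frac{\Lambda}{1+\eta^{-\beta}} .
\]
If $\arg w>\pi/2$, then
\[
|\Psi(w)|\ge\im F(w)\ge\frac{\Lambda\,(\Lambda+L+2)^{-\beta}\sin(\pi\beta/2)}{(1+\eta^{-\beta})^2}.
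\]
For large $\Lambda$ both bounds exceed $L+2$. Hence $|w|<\eta$ and $|F(w)|\le L+3$. The distance in \eqref{claim} is then at most $\eta+(L+3)\pi\beta<2\eta$, as claimed.

Fix such a $\Lambda$, and fix $\varepsilon>0$ with $\Psi(\varepsilon)<\eta$. The function $F(w+\varepsilon)-F(\varepsilon)$ is a bounded complete Bernstein function that vanishes at $0$ and has a finite derivative there. It therefore equals $\lambda_0(1-\alpha_0(w))$, where $\lambda_0=\Lambda-F(\varepsilon)$ and $\alpha_0$ is the transform of a CM probability law with finite mean $m_0$. Let source $0$ have these parameters and $r_0=1$. Its mean rate $\lambda_0m_0/(1+\lambda_0m_0)$ is less than $1$. Take $\lambda_1,\dots,\lambda_N$ so small that the queue is stable and $C\lambda_i\le\delta/2$ for $i\ge1$.

Suppose that there is a bad route of height less than $1$. Apply Lemma \ref{barrier} with $K_0=\emptyset$. At the resulting point, $r_iz=\omega_i+y_i$ for some $i\ge1$ with $\omega_i\in\partial K$ and $|y_i|\le\delta/2$. Hence
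\[
|z|\le L+1,\qquad\dist(z,[0,\infty))\ge3\eta .
\]
On the other hand, $\omega_0\in\HH$, and \eqref{eb} for source $0$ reads $\Psi(\omega_0+\varepsilon)=z+\Psi(\varepsilon)$. This contradicts \eqref{claim}. So $c^*\ge1$, and Theorem \ref{main}(b) completes the proof.
\end{proof}

\subsection{Identical sources and single server queues}\label{sec:single}

When there is only one activity law, no implicit function is needed to state the criterion. Let $A$ be a law on $(0,\infty)$ whose transform $\alpha$ satisfies (M), and let $D(w)=-\im\alpha(w)/\im w$. Define $\kappa^*\in[0,\infty]$ by
\begin{equation}\label{kappa}
\frac1{\kappa^*}=\inf_\gamma\ \sup_{w\in\gamma}D(w).
\end{equation}
The infimum is over all paths $\gamma:(0,1]\to\HH$ that avoid the poles of $\alpha$ and satisfy $\re\gamma(0+)=+\infty$ and $D(\gamma(1))\le0$.

\begin{Theorem}\label{single}
Let $A$ satisfy {\rm(M)} and let $\kappa>0$. The following are equivalent.
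\begin{itemize}
\item[(i)] $\kappa\ge\kappa^*$.
\item[(ii)] The $M|G|1$ queue with arrival rate $\kappa$ and service law $A$ has a CM busy period.
\item[(iii)] The $GI|M|1$ queue with interarrival law $A$ and service rate $\kappa$ has a CM busy period.
\item[(iv)] The fluid queue with $N$ identical sources with parameters $(\lambda,r,A)$, where $c\le r$ and $\lambda(Nr/c-1)=\kappa$, has a CM busy period.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{explicit}
Let $A$ satisfy {\rm(M)}.
\begin{itemize}
\item[(a)] $\kappa^*=0$ if and only if $A$ is CM.
\item[(b)] Let $A$ be of phase type, with density $a$ and largest rate $q$. If $a(0)=0$, then $\kappa^*=\infty$. Otherwise $\kappa^*\le27q^4/a(0)^3$, and the constant $27$ cannot be improved.
\item[(c)] If $A$ has density $ue^{-\mu_1x}-ve^{-\mu_2x}$ with $u>v>0$ and $\mu_2>\mu_1>0$, then
\[
\kappa^*=\frac{(\mu_2-\mu_1)^2}{\bigl(u^{1/3}-v^{1/3}\bigr)^3}.
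\]
\end{itemize}
\end{Corollary}

In particular, a $GI|M|1$ queue with a phase-type interarrival density that is positive at zero has a CM busy period at all sufficiently light loads. The density \eqref{example} has $\kappa^*=9/5$ and mean $23/90$, which gives the critical $M|G|1$ load $23/50$.

\begin{proof}[Proof of Theorem \ref{single}]
We use two classical formulas, valid at every load \cite{Cohen,Takacs}. For $\theta>0$, the transform $\sigma(\theta)$ of the busy period in (ii) is the unique root in $(0,1)$ of
\[
\sigma=\alpha\bigl(\theta+\kappa(1-\sigma)\bigr).
\]
The transform of the busy period in (iii) is $1-\theta/\Phi(\theta)$, where $\Phi(\theta)=\theta+\kappa(1-\sigma(\theta))$.

Thus (ii) says that $\Phi$ is a complete Bernstein function, and (iii) says the same of $\theta/\Phi(\theta)$. These statements are equivalent. For identical sources, \eqref{coord} and \eqref{system} give $\pi_1=\alpha(r\theta/c+\kappa(1-\pi_1))$ for large real $\theta$. So $\pi_1(\theta)=\sigma(r\theta/c)$, and (ii) is equivalent to (iv).

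Assume (ii), and put $\psi(w)=w-\kappa(1-\alpha(w))$. Then $\alpha(w)=\sigma(\psi(w))$ when $\re w$ is large. Along a path with $\sup D<1/\kappa$ we have $\im\psi=(1-\kappa D)\im w>0$. The identity therefore persists along the path, and it gives $\im\alpha<0$, that is, $D>0$. Such a path does not occur in \eqref{kappa}, so (i) holds.

Assume that (ii) fails. Then (iv) fails for $N=1$, $r=2$, $c=1$ and $\lambda=\kappa$. By Theorem \ref{main}(b) there is a bad route of height $h<1$. Along it $\im\omega_1=(2-\varrho)\im z>0$. So \eqref{eb} persists, $\omega_1$ avoids the poles of $\alpha$, and
\[
\kappa D(\omega_1)=\frac{\varrho}{2-\varrho}\le\frac h{2-h}<1 .
\]
At the end of the route, $D(\omega_1)\le0$. The path traced by $\omega_1$ therefore occurs in \eqref{kappa}, and $1/\kappa^*<1/\kappa$. So (i) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
(a) The supremum in \eqref{kappa} is finite for every path. So $\kappa^*=0$ if and only if there is no admissible path, that is, $\im\alpha<0$ on $\HH$ away from the poles. This inequality excludes poles in $\HH$, so it holds exactly when $1-\alpha$ is a complete Bernstein function.

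\medskip
(c) Put $d=\mu_2-\mu_1$. Then
\[
D(w)=\frac u{|w+\mu_1|^2}-\frac v{|w+\mu_2|^2}\ \ge\ g(|w+\mu_2|),
\qquad g(x)=\frac u{(x+d)^2}-\frac v{x^2},
\]
with equality for real $w<-\mu_2$. The function $g$ is negative near $0$. It attains its maximum $(u^{1/3}-v^{1/3})^3/d^2$ at $x_0=d\,v^{1/3}/(u^{1/3}-v^{1/3})$, and it is positive on $[x_0,\infty)$. Every path in \eqref{kappa} must therefore cross the circle $|w+\mu_2|=x_0$, which gives $1/\kappa^*\ge g(x_0)$.

For the reverse inequality, come from $+\infty$ to a large semicircle and follow it, so that $D$ stays small. Then run just above the negative axis to a point slightly to the left of $-\mu_2$. The supremum of $D$ on such a path is arbitrarily close to $g(x_0)$.

\medskip
(b) The case $a(0)=0$ follows from Theorems \ref{ph}(a) and \ref{single}. If $a(0)>0$, then by \eqref{estimate} every path in \eqref{kappa} crosses a circle on which $D\ge a(0)^3/(27q^4)$.

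For sharpness, let $0<p<\mu_1<\mu_2=q$. Consider a chain that starts in state $1$, from which it is absorbed at rate $p$ and moves to state $2$ at rate $\mu_1-p$. From state $2$ it is absorbed at rate $q$. The density of the absorption time has the form in (c), with $u-v=a(0)=p$ and $v=q(\mu_1-p)/d$. Since $u^{1/3}-v^{1/3}\le p/(3v^{2/3})$, part (c) gives
\[
\kappa^*\ge\frac{27q^2(\mu_1-p)^2}{p^3}.
\]
Letting $\mu_1\uparrow q$ and $p\downarrow0$ shows that $27$ is the best constant.
\end{proof}

\end{document}
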